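# On the Limits of Dynamic Programming for Leader–Follower Stochastic Games: Every Semicomputable Real Is a Stackelberg Value

Claude

*Autonomous unpublished manuscript*

## Abstract

In a leader–follower general-sum stochastic game (LF-GSSG), one player announces a policy and the other best responds. Both see the state, and neither sees the other's actions. Discounting suggests that the leader's optimal value can be approximated by planning over a long enough horizon. We prove that no algorithm approximates it, and we determine exactly which numbers occur as values. For every rational discount factor, the weak and strong Stackelberg values of finite rational LF-GSSGs are precisely the pairs $v^-\le v^+$ with $v^-$ lower semicomputable and $v^+$ upper semicomputable. Approximation remains impossible under every tie-breaking rule. In one fixed game, an optimal commitment earns 1 and every computable commitment earns 0. The information structure is responsible: if either player's past actions are disclosed to the other, both values become computable. We also give a modified truncation that converges in every game.

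## 1 Introduction

Leader–follower general-sum stochastic games (LF-GSSGs) describe long interactions in which one party can bind herself to a plan, as in patrolling, inspection and contracting. The leader commits to a history-dependent policy and the follower maximises his own return against it. Breaking his ties for the leader gives the strong Stackelberg value. Breaking them against her gives the weak value.

Dynamic programming approximates the value of a discounted Markov decision process (MDP) or zero-sum game to any accuracy, because distant stages contribute little (Shapley 1953). Dibangoye, Le Marre, Sankur and Schwarzentruber (2025) pursue the same programme for LF-GSSGs with public states and private actions. They truncate the game at a horizon logarithmic in the desired accuracy and develop a Bellman recursion for the truncated game. However, a small change in the distant future can change the follower's first action.

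Earlier results leave open whether some other method would succeed. Optimal commitment is polynomial in bimatrix games (Conitzer and Sandholm 2006) and NP-hard in stochastic games (Letchford et al. 2012). With observed actions and a correlation device, finite horizons admit efficient algorithms (Zhang, Cheng and Conitzer 2023; Gan et al. 2023). Gan and Majumdar (2025) show that truncation fails for optimal correlated equilibria, and they obtain an algorithm by relaxing the incentive constraints. On discounted perfect-information graphs, the gap problems for both Stackelberg values are decidable (Filiot, Gentilini and Raskin 2020).

Undecidability is known for undiscounted equilibria with many players (Ummels and Wojtczak 2011) and for exact thresholds in discounted partially observable MDPs (Madani, Hanks and Condon 2003). The latter values can still be computed to any precision, so an undecidable threshold problem need not obstruct planning.

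This work shows that approximation itself is impossible in LF-GSSGs, with two players, a fully observed state and any fixed discount factor. To our knowledge, it is the first such result for discounted commitment.

**Contributions.** The main result, Theorem 4.1, characterises the possible pairs of weak and strong values. Theorems 4.2 and 4.3 rule out approximation algorithms and computable near-optimal policies. All three rest on a reduction in which one hidden coin toss lets the leader's payoff at stage 0 depend on constraints at every later stage. Theorem 5.1 shows that both players' actions must be hidden for the values to be uncomputable. Theorem 5.2 repairs truncation.

## 2 Background

This section fixes the model and shows on a small example why truncation fails.

**Definition 1.** An LF-GSSG is a tuple $M=(S,A_L,A_F,p,r_L,r_F,s_0,\gamma)$. It has finite state and action sets, transition probabilities $p(s'\mid s,a,b)$, rewards $r_i(s,a,b,s')$, an initial state $s_0$ and a discount factor $\gamma\in(0,1)$. All numbers are rational.

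We let the available actions depend on the state. Duplicating actions removes this dependence.

**Information structure and policies.** As in Dibangoye et al. (2025), the players move simultaneously, and each observes only the states and his or her own actions. A leader policy $\sigma$ maps her private histories to distributions on $A_L$. A follower policy $\pi$ is deterministic, so it can be written as a function of the state history. Player $i$'s expected discounted return is $J_i(\sigma,\pi)$. In the product topology, both policy spaces are compact and metrisable, and $J_i$ is continuous.

**Stackelberg values.** Let $\mathrm{BR}(\sigma)=\arg\max_\pi J_F(\sigma,\pi)$. The strong and weak values are
$$V^+=\sup_\sigma\max_{\pi\in \mathrm{BR}(\sigma)}J_L(\sigma,\pi),\qquad V^-=\sup_\sigma\min_{\pi\in \mathrm{BR}(\sigma)}J_L(\sigma,\pi).$$
Every tie-breaking rule gives a value in $[V^-,V^+]$. We write $V^\pm_\ell$ for the values of the game stopped after $\ell$ stages. These are first-order definable over the reals, hence computable (Tarski 1951).

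**Semicomputable reals.** A real is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rationals. It is *upper semicomputable* if the same holds with a nonincreasing sequence. It is computable exactly when it is both.

**Example 1.** The leader's actions are $+1$ and $-1$. Call her first action $\theta$. Stage 0 is as follows.

| Follower's action | Probability of continuing if $\theta=+1$ | Probability of continuing if $\theta=-1$ | Follower's reward |
|---|---|---|---|
| work | $1/4$ | $1/4$ | $-\frac{\gamma}{16(1-\gamma)}$ |
| shirk$^{+}$, shirk$^{-}$ | $3/14$ | $1/2$ | $\pm\frac{4}{1-\gamma}\left(\mathbf 1[\theta=+1]-\frac78\right)$ |

If play does not continue, it is absorbed with zero rewards. If it continues, it enters an absorbing state in which each leader action $a$ pays the follower $a-\frac12$. The leader earns 1 if the follower works, and nothing else.

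Suppose that $\theta=+1$ with probability $7/8$. On seeing play continue, a worker assigns probability $7/8$ to $\theta=+1$, whereas a shirker assigns $3/4$. If the leader repeats $\theta$ forever, the worker therefore expects $1/4$ more per stage. This exactly covers the cost of working.

**Limitations of truncation.** The geometric tail bound controls the return of a fixed pair of policies. It does not control equilibrium values.

**Proposition 2.1** (Proof in Appendix A). *In Example 1, $V^+=1$, while $V^+_\ell=0$ for every $\ell$.*

This example defeats one algorithm. The general question is the following.

> *Can any algorithm approximate the value of commitment in an LF-GSSG, and which numbers can that value be?*

## 3 Checked Markov Decision Processes

In Example 1, the leader must give the strongest possible incentive at every stage. We use this rigidity to enforce linear constraints on continuation values, and then use those constraints to run a program.

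Incentives based on private information are studied by Kandori and Obara (2006) and Fuchs (2007). Storing counters in expected payoffs and testing them on side branches is an idea from Brázdil et al. (2006) and Ummels and Wojtczak (2011). The new step is Theorem 3.1, which prevents discounting from shrinking the leader's loss when a distant test fails.

### 3.1 Formal Definition

**Definition 2.** A *checked MDP* $N$ is a finite rational MDP with an initial state, transitions $P$, rewards $g$, discount factor $\gamma$ and an absorbing zero-reward state $\bot$. It has the following additional structure.

- Every state has either one action, labelled $+1$, or two, labelled $\pm1$. We call these actions *regular*.
- Every state has a rational *bonus* $\beta(s)\in[-1,1]$.
- A one-action state that has $\bot$ as a successor may carry finitely many *checks*. A check is a rational affine function $\Phi(x)=\varphi_0+\sum_{s'}\varphi_{s'}x_{s'}$, where $s'$ ranges over the successors other than $\bot$.

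A *plan* $\pi$ assigns a regular action to every state history. A history $h$ with $t$ transitions has *weight* $w(h)=\gamma^t\Pr^\pi(h)$, and is *reached* if $w(h)>0$.

We require a *spine condition*. Under every plan, the reached histories ending in a state with a check or a nonzero bonus are totally ordered by the prefix relation. Only the last of them may have a nonzero bonus.

Let $x(h)$ be the expected discounted sum of $g$ from $h$ under $\pi$. For a check at the last state of $h$, write $\Phi[h]=\Phi\big((x(hs'))_{s'}\big)$. The check *holds* if $\Phi[h]\le0$. Functions of states are applied to histories through their last state. Define
$$\mathrm{viol}(\pi)=\sup_{h,\Phi}\,w(h)\max\{\Phi[h],0\},\qquad B(\pi)=\sum_h w(h)\beta(h),$$
where an empty supremum is 0.

### 3.2 Reduction to an LF-GSSG

The game $M(N)$ has the stage 0 of Example 1, except that continuing play enters the initial state of $N$. The leader keeps her two actions $a=\pm1$, which no longer affect transitions. In a state $s$ of $N$, the follower has two kinds of action.

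- A *regular action* $b$ moves according to $P$ and pays him
$$\chi(s)\left(ab-\tfrac12\right)+\varepsilon g(s,b),\qquad\text{where }\chi(s)=1+\eta\beta(s).$$
- A *challenge* of a check $\Phi$ at $s$ pays him $\varepsilon g(s,+1)+\varepsilon\kappa\gamma\varphi_0$. It moves according to $P$, except that $\kappa\varphi_{s'}$ is added to the probability of each successor $s'\ne\bot$. The probability of $\bot$ absorbs the difference.

The positive rational constants are chosen in this order:

1. $\kappa$ is small enough that no challenge changes a probability by more than half its value.
2. $\varepsilon$ is small enough that all terms $\varepsilon g(s,b)$ and all challenge rewards have absolute value at most $(1-\gamma)/20$.
3. $\eta=\min\{(1-\gamma)/20,\ \varepsilon\kappa\gamma/2\}$.

The leader's rewards are specified in Section 4. We write $(\mathrm{work},\pi)$ for the policy that works and then follows $\pi$.

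**Theorem 3.1** (Proof in Appendix A). *The following hold in $M(N)$.*

*(a) If a plan $\pi$ has $\mathrm{viol}(\pi)=0$ and $B(\pi)\ge0$, then $(\mathrm{work},\pi)$ is a best response to some $\sigma$. If $B(\pi)>0$, every best response to this $\sigma$ works and agrees with $\pi$ on reached histories.*

*(b) If $(\mathrm{work},\pi)$ is a best response to any $\sigma$, then $\pi$ makes no challenge at a reached history, and $\mathrm{viol}(\pi)\le B(\pi)$.*

*(c) If moreover $B(\pi)=0$ in (b), then some best response to $\sigma$ shirks. Also, given $\theta=+1$, the leader plays $\pi(h)$ with probability one at every reached history $h$.*

*Proof sketch.* A shirker can imitate a worker. Working therefore pays only if the leader separates them as much as possible at every stage, up to the slack provided by the bonus. A challenge pays both of them equally, so the worker cannot use one. For the shirker, the term $ab-\frac12$ has mean close to zero, so a challenge costs almost nothing. Any check that fails by more than the slack makes shirking strictly better. ∎

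### 3.3 Counter Machines

We use deterministic machines with two counters, initially zero, and a one-way input stream of bits $d_1d_2\ldots$. An ordinary control state offers one of the following:

- an increment;
- the pair "counter is zero" and "counter is positive, decrement it";
- the pair "read 0" and "read 1".

The initial control state is never re-entered and offers only the instruction *start*. One control state offers only the instruction *accept*, which requires both counters to be zero and leads to the halting state *won*. The machine rejects by entering the halting state *lost*. Every Turing machine reading a stream can be effectively converted to this form (Minsky 1967; Hopcroft and Ullman 1979).

Put $\alpha=\gamma/10$ and $\rho=\gamma^2\alpha^2$. Suppose the counters are $m,n$ and the unread stream has binary value $t\in[0,1]$. The *code* of this configuration is
$$\xi=(y,z,u)=(\alpha^m,\ \alpha^{m+n+1},\ t\alpha^{m+n+1}).$$
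Write $\Sigma\xi=y+z+u$. Every instruction $e$ has the *format guards* $z\le\alpha y$ and $u\le z$. It also has the guards and linear update $A_e$ below.

| Instruction | Further guards | $A_e\xi$ |
|---|---|---|
| start | $y=1,\ z=\alpha$ | $\xi$ |
| increment 1 | none | $\alpha\xi$ |
| increment 2 | none | $(y,\alpha z,\alpha u)$ |
| zero 1 | $y=1$ | $\xi$ |
| zero 2 | $z=\alpha y$ | $\xi$ |
| decrement 1 | $y\le\alpha$ | $\xi/\alpha$ |
| decrement 2 | $z\le\alpha^2y$ | $(y,z/\alpha,u/\alpha)$ |
| read $d$ | $dz\le2u\le(d+1)z$ | $(y,z,2u-dz)$ |
| accept | $y=1,\ z=\alpha$ | $0$ |

On codes, the guards express that the instruction is legal. Each update other than accept produces the next code.

**Displays.** A plan exhibits numbers through its values in two small MDPs.

A *power display* is one state with two actions. The first pays 1 and moves to $\bot$. The second pays 0, stays with probability $1/10$, and otherwise moves to $\bot$. Its possible values are $0$ and $\alpha^k$ for $k\ge0$.

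A *real display* has an entry state that moves uniformly to one of $G=\lceil\gamma^{-2}\rceil$ states. Each of these offers the rewards $0$ and $(1-\gamma^2)/\gamma$, and then returns to the entry. Its values lie in $[0,1]$. Every $u\in[0,1]$ equals $(1-\gamma^2)i/G+\gamma^2u'$ for some $i\in\{0,\dots,G\}$ and $u'\in[0,1]$. Taking the positive reward in $i$ of the states and recursing on $u'$ attains $u$.

**The checked MDP of a machine.** In a control state, the plan picks an offered instruction $e$ and moves to a one-action state for $e$. From there, play moves:

- to the next control state with probability $\alpha^2$;
- to each of three displays with probability $1/5$;
- to $\bot$ otherwise.

Each instruction has its own displays: power displays for $y$ and $z$, and a real display for $u$. Write $\Sigma A_e\xi=\sum_i\nu_i\xi^{(i)}$, where $\xi^{(i)}$ is the $i$-th coordinate. The rewards of display $i$ are multiplied by $5(1-\rho\nu_i)/\gamma^2$. This is nonzero because $|\nu_i|\le1/\alpha$. All rewards outside displays are zero.

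Let $\xi$ be the vector of unscaled display values, and let $x'$ be the value at the next control state. The checks at $e$ are its guards on $\xi$ and the *link* $x'=\Sigma A_e\xi$. An inequality becomes the check "left side minus right side", and an equality becomes two checks. There are at most eight checks per state.

The states *won* and *lost* have bonuses $\alpha^5$ and $-1$, and both move to $\bot$. All other bonuses are zero.

A plan selects a single sequence of instructions, its *spine*, so the spine condition holds. Let $\xi_j=(y_j,z_j,u_j)$ be the vector displayed at step $j\ge0$, and put $t(\pi)=u_0/\alpha$.

**Theorem 3.2** (Proof in Appendix B).

*(a) If the machine does not reject the stream $d_1d_2\ldots$, some plan has $\mathrm{viol}(\pi)=0$ and $t(\pi)=0.d_1d_2\ldots$. It has $B(\pi)>0$ if the machine accepts, and $B(\pi)=0$ otherwise.*

*(b) If $\mathrm{viol}(\pi)=B(\pi)=0$, the spine is an infinite run of the machine. The bits it reads begin a binary expansion of $t(\pi)$.*

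*(c) If $\mathrm{viol}(\pi)\le B(\pi)$ and $B(\pi)>0$, the spine is an accepting run. If this run reads $k\ge1$ bits and executes at least $k$ instructions after its last read, then $t(\pi)\le 0.d_1\ldots d_k+2^{1-k}$.*

## 4 Theoretical Results for LF-GSSGs

This section gives three results: a characterisation of the values, the impossibility of approximating them, and the inadequacy of computable policies. Throughout, $\gamma\in(0,1)$ is any fixed rational.

**Theorem 4.1** (Proof in Appendix C). *Two reals $v^-$ and $v^+$ are the weak and strong values of an LF-GSSG with discount factor $\gamma$ if and only if $v^-$ is lower semicomputable, $v^+$ is upper semicomputable, and $v^-\le v^+$.*

*Both directions are effective. Two leader actions and nine follower actions suffice.*

Values of rational discounted zero-sum games are algebraic. In contrast, there is a finite LF-GSSG whose strong value is $1-\Omega$, where $\Omega$ is the halting probability of Chaitin (1975). The form of the theorem recalls the characterisation of entropies of multidimensional shifts by Hochman and Meyerovitch (2010).

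The obstruction does not depend on how ties are broken.

**Theorem 4.2** (Proof in Appendix C). *Consider LF-GSSGs with discount factor $\gamma$ in which the leader's return is always 0 or 1. No algorithm halts on all of them and distinguishes $V^-=V^+=1$ from $V^-=V^+=0$. Hence no algorithm always returns a rational at distance less than $1/2$ from $[V^-,V^+]$.*

The constant is optimal, since one can always output $1/2$. It follows that no computable choice of horizon guarantees a given accuracy, even on games whose two values agree.

Knowing the value does not make it attainable.

**Theorem 4.3** (Proof in Appendix C). *There is an LF-GSSG with discount factor $\gamma$ and leader returns in $\{0,1\}$ such that $V^+=1$, but every computable leader policy earns 0 against every best response.*

Here a policy is *computable* if one algorithm approximates its action probabilities, at any given history, to any given precision.

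**Observed rewards.** The constructions also work if players observe their rewards. Build the game for discount factor $\gamma/2$ and modify each stage. With probability $1/2$, play proceeds and nothing is paid. With probability $1/2$, play is absorbed and twice the expected stage reward of the joint action is paid. At discount factor $\gamma$ all returns are unchanged, and rewards reveal nothing before absorption.

## 5 Convergent Finite-Horizon Schemes

We now identify when finite-horizon planning is sound. Let $R$ bound the absolute rewards, and put $H=R/(1-\gamma)$.

**Disclosed actions.** The first scheme ends the truncated game with a promised continuation value, following Spear and Srivastava (1987) and Abreu, Pearce and Stacchetti (1990).

**Theorem 5.1** (Proof in Appendix D). *Suppose that after each stage the leader's action is disclosed to the follower, or the follower's action to the leader, or both. Then, from $M$ and $\ell$, one can compute algebraic numbers within $H\gamma^\ell$ of $V^+$ and of $V^-$.*

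Of the four ways to observe past actions, exactly one therefore has uncomputable values. Under disclosure, each continuation policy has to honour one promise, and the feasible promises form a computable interval. Without disclosure, one continuation policy must honour promises to followers who hold different beliefs.

**Tilted rewards.** The second scheme applies with hidden actions. Let $V^\pm(\lambda)$ and $V^\pm_\ell(\lambda)$ be the values when $r_F$ is replaced by $r_F+\lambda r_L$. Dütting, Roughgarden and Talgam-Cohen (2021) use a similar profit share to turn approximate incentives into exact ones.

**Theorem 5.2** (Proof in Appendix D). *Every LF-GSSG satisfies the following.*

*(a) The function $V^+(\cdot)$ is nondecreasing, with left limit $V^-(\lambda)$ and right limit $V^+(\lambda)$ at each $\lambda$. The two values thus agree for all but countably many $\lambda$.*

*(b) For $0<\Delta\le\frac12$ and $E=H\gamma^\ell(1+4/\Delta)$,*
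$$V^+_\ell(-\Delta)-E\ \le\ V^-\ \le\ V^+\ \le\ V^+_\ell(\Delta)+E.$$
*As $\Delta\to0$ and $E\to0$, the outer terms converge to $V^-$ and $V^+$ respectively.*

*(c) If $\lambda$ is uniform on $[0,c]$ with $0<c\le1$, then $\mathbb E\,|V^+_\ell(\lambda)-V^+(\lambda)|\le9H\sqrt{\gamma^\ell/c}$.*

Part (a) parallels the generic equality of the two values in bimatrix games (von Stengel and Zamir 2010). The convergence in (b) has no computable rate, by Theorem 4.2. Part (c) gives a rate, but for the value of the perturbed game.

## 6 Conclusion

With public states and hidden actions, semicomputability and order are the only restrictions on Stackelberg values. Finite-horizon dynamic programming remains meaningful for the truncated game, but no algorithm can turn it into a guarantee for every discounted game. Guarantees return when either player's actions are disclosed, or on average after a random tilt of the follower's reward.

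Our positive results concern computability and make no claim of efficiency. It remains open whether the characterisation holds for repeated games, in which the state only records the last public signal.

## A The Reduction from Checked MDPs

Fix a leader policy $\sigma$. For a state history $h$ of $N$, let $a_\pm(h)\in[-1,1]$ be her expected action when her policy is run along $h$ after $\theta=\pm1$. Her actions do not affect transitions in $N$. So this is her conditional expected action given $\theta$ and $h$, whatever the follower does. Put
$$a_W=\frac{7a_++a_-}{8},\qquad a_S=\frac{3a_++a_-}{4}.$$

Let $\pi$ be a follower policy inside $N$, possibly with challenges. Define $w$ and $B$ using its actual transitions. Challenges preserve the sets of successors, so the spine condition still applies. Let $U_W(\pi)$ and $U_S(\pi)$ be the follower's returns from the initial state of $N$ when $a$ is replaced by $a_W(h)$ and by $a_S(h)$.

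**Lemma A.1.** *For all $\pi$ and $\pi'$,*
$$J_F(\sigma,(\mathrm{work},\pi))-\max_\pm J_F(\sigma,(\mathrm{shirk}^\pm,\pi'))\ \le\ \frac\gamma4\Big(U_W(\pi)-U_S(\pi')-\frac1{4(1-\gamma)}\Big),$$
*with equality if $q=\Pr(\theta=+1)$ equals $7/8$.*

*Proof.* At $q=7/8$, both working and shirking continue with probability $1/4$, and the posteriors of $\theta=+1$ are $7/8$ and $3/4$. The shirking rewards have mean zero. This gives equality.

Now vary $q$, keeping the rest of $\sigma$ fixed. Rewards after stage 0 have absolute value at most 2, and the probabilities of continuing are at most $1/2$. The part of either return earned after stage 0 is therefore affine in $q$, with slope at most $2/(1-\gamma)$ in absolute value. The difference of these parts grows by at most $4|q-7/8|/(1-\gamma)$. This is exactly the larger of the two expected shirking rewards. ∎

Define the *shortfall* $f(h)\ge0$ as follows. If $\pi$ challenges at $h$, put $f(h)=\chi(h)/4$. If $\pi(h)=b$ is regular, put
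$$\zeta_+=1-ba_+(h),\qquad \zeta_-=1+ba_-(h),\qquad f(h)=\chi(h)\,\frac{\zeta_++\zeta_-}{8}.$$
In both cases, the worker's stage reward exceeds the shirker's by $\chi(h)/4-f(h)$. Put $F=\sum_hw(h)f(h)$. Since $\sum_hw(h)=1/(1-\gamma)$,
$$U_W(\pi)-U_S(\pi)-\frac1{4(1-\gamma)}=\frac{\eta B(\pi)}4-F.\tag{1}$$

For a regular action $b$, the shirker's stage reward is $\mu(h)+\varepsilon g(h,b)$, where
$$\mu(h)=\chi(h)\Big(ba_S(h)-\frac12\Big)=\chi(h)\,\frac{\zeta_--3\zeta_+}{4}.$$
Since $\zeta_\pm\ge0$, we have
$$|\mu(h)|\le6f(h).\tag{2}$$

*Proof of Theorem 3.1(a).* Let the leader choose $\theta=+1$ with probability $7/8$ and then play $\theta\pi(h)$ at every $h$. Then $a_W=\frac34\pi$, $a_S=\frac12\pi$ and $F=0$.

Consider the worker. The action $\pi(h)$ pays within $(1-\gamma)/10$ of $1/4$, and every other action pays at most $(1-\gamma)/20$. From any history, following $\pi$ yields at least $\frac1{4(1-\gamma)}-\frac1{10}$. Deviating there yields at most $\frac1{4(1-\gamma)}-\frac14+\frac1{10}$, which is smaller. So $\pi(h)$ is his unique optimal action.

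Consider the shirker. Following $\pi$ from $h$ yields $\varepsilon x(h)\ge-1/20$. The opposite regular action yields at most $-(1-\eta)+1/20\le-9/10$, whatever he does afterwards. It can therefore be discarded.

A challenge at a reached history leads only to reached histories. Challenging once and then following $\pi$ gains $\varepsilon\kappa\gamma\Phi[h]$, because $x(h\bot)=0$. This gain is at most 0. By the one-step deviation principle for bounded discounted rewards, $\pi$ maximises $U_S$.

By Lemma A.1 and (1), the best working return exceeds the best shirking return by $\gamma\eta B(\pi)/16$. Both claims follow. ∎

*Proof of Theorem 3.1(b).* Since $(\mathrm{work},\pi)$ is a best response, Lemma A.1 and (1) give
$$U_S(\pi')-U_S(\pi)+F\le\eta B(\pi)/4\qquad\text{for every }\pi'.\tag{3}$$
Taking $\pi'=\pi$ gives $0\le F\le\eta B(\pi)/4$.

Suppose $\pi$ challenges at a reached history $h$. Then $F\ge w(h)/8$. The spine condition gives $B(\pi)\le w(h)$, so $F\le w(h)/80$, a contradiction. We may thus regard $\pi$ as a plan.

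Fix a reached $h$ with a check $\Phi$. Let $\pi'$ challenge $\Phi$ at $h$ and agree with $\pi$ elsewhere. Let $Y(h')$ be the expected discounted sum of $\mu$ from $h'$ under $\pi$. Let $P'$ be the transition law of the challenge and $P$ that of the regular action. Then
$$U_S(\pi')-U_S(\pi)=w(h)\Big(\varepsilon\kappa\gamma\Phi[h]-\mu(h)+\gamma\sum_{s'}\big(P'(s')-P(s')\big)Y(hs')\Big).$$
Since $|P'-P|\le P$, the terms involving $\mu$ and $Y$ contribute at most $\sum_{h'}w(h')|\mu(h')|$ in absolute value. By (2), this is at most $6F$. Substituting in (3),
$$\varepsilon\kappa\gamma\,w(h)\Phi[h]\ \le\ \frac{\eta B(\pi)}4+5F\ \le\ \frac32\eta B(\pi)\ \le\ \varepsilon\kappa\gamma B(\pi).$$
Hence $\mathrm{viol}(\pi)\le B(\pi)$. ∎

*Proof of Theorem 3.1(c).* If $B(\pi)=0$, then $F=0$. By Lemma A.1 and (1), one of $(\mathrm{shirk}^\pm,\pi)$ is at least as good as $(\mathrm{work},\pi)$, so it is a best response. Moreover, $F=0$ forces $\zeta_+=0$ at every reached history. That is, $a_+(h)=\pi(h)\in\{\pm1\}$. ∎

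*Proof of Proposition 2.1.* Example 1 is $M(N)$ for the checked MDP consisting of $\bot$ alone. Theorem 3.1(a) gives $V^+=1$.

Lemma A.1 holds, with the same proof, in the truncated game. There $U_W(\pi)-U_S(\pi)\le\frac14\sum_{t<\ell-1}\gamma^t<\frac1{4(1-\gamma)}$. So working is never a best response. ∎

## B Correctness of the Machine Encoding

**Lemma B.1** (Decoding). *Let $\xi=(y,z,u)$ and $\xi'=(y',z',u')$, where each of $y,z,y',z'$ is zero or an integer power of $\alpha$. Suppose that $0<z\le\alpha y$ and $0\le\delta\le z/10$, and that*
$$-\delta\le u\le z+\delta,\qquad-\delta\le u'\le z'+\delta,\qquad z'\le\alpha y'+\delta,\qquad|\Sigma\xi-\Sigma\xi'|\le\delta.$$
*Then $y=y'$, $z=z'$ and $|u-u'|\le\delta$.*

*Proof.* We have $z\le y/10$ and $\delta\le y/100$. Hence
$$y\le\Sigma\xi\le1.21y,\qquad y'-\delta\le\Sigma\xi'\le1.2y'+3\delta.$$
It follows that $0.8y\le y'\le1.23y$. Distinct powers of $\alpha$ differ by a factor of at least 10, so $y'=y$.

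Now $|(z+u)-(z'+u')|\le\delta$. This gives $z'\le2z+3\delta\le2.3z$ and $2z'\ge z-3\delta\ge0.7z$. So $z'=z$, and the last claim follows. ∎

Fix a plan. Let $A_j$ be the update of its $j$-th instruction, and let $x_j$ be its value at the $j$-th control history. That history has weight $\rho^j$, and the history carrying the checks of step $j$ has weight $\gamma\rho^j$. The scaling of the displays gives
$$x_j=\Sigma\xi_j+\rho\,(x_{j+1}-\Sigma A_j\xi_j).\tag{4}$$
The spine is infinite, ends in *won*, or ends in *lost* according as $B(\pi)$ is zero, positive or negative.

*Proof of Theorem 3.2(a).* Follow the run and display its codes. All guards hold. If the run is infinite, (4) becomes
$$x_j-\Sigma\xi_j=\rho\,(x_{j+1}-\Sigma\xi_{j+1}).$$
These differences are bounded, so they vanish. If the run accepts at step $T$, then $x_{T+1}=0=\Sigma A_T\xi_T$, and they vanish by backward induction. In both cases all links hold. ∎

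*Proof of Theorem 3.2(b).* The spine is infinite and all its checks hold. By (4) and the links, $\Sigma\xi_{j+1}=\Sigma A_j\xi_j$. The guards of *start* make $\xi_0$ the code of $(0,0,t(\pi))$.

Suppose $\xi_j$ is a code. Its guards show that instruction $j$ is legal and that $A_j\xi_j$ is the next code. Apply Lemma B.1 with $\delta=0$, $\xi=A_j\xi_j$ and $\xi'=\xi_{j+1}$. It gives $\xi_{j+1}=A_j\xi_j$.

The spine is therefore a run. Each read replaces $t$ by $2t-d\in[0,1]$, which proves the claim about the bits. ∎

*Proof of Theorem 3.2(c).* Let *accept* be instruction $T$, so that $B(\pi)=\alpha^5\rho^{T+1}$. Every check at step $j$ has value at most
$$\frac{B(\pi)}{\gamma\rho^j}\le e_j:=\alpha^{5+2(T-j)}.$$
For $j<T$, put $\delta_j=e_{j+1}=\alpha^{3+2(T-j)}$. By (4),
$$|\Sigma\xi_{j+1}-\Sigma A_j\xi_j|\le e_j+\rho e_{j+1}\le\delta_j.$$
The vector $\xi_j$ is nonnegative and satisfies its guards within $e_j$. By inspection of the table, $A_j\xi_j$ satisfies both format guards within $e_j/\alpha\le\delta_j$. Its third coordinate is at least $-e_j$.

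*The counters.* We show by backward induction that $y_j>0$, that $z_j\ge\alpha^{T-j+1}$, and that all guards of step $j$ not involving $u$ hold exactly.

For $j=T$, the displayed values $y_T$ and $z_T$ are within $\alpha^5$ of $1$ and $\alpha$. Hence they equal $1$ and $\alpha$.

Assume the claim at $j+1$. Then $\delta_j\le z_{j+1}/10$, and Lemma B.1 applies to $\xi=\xi_{j+1}$ and $\xi'=A_j\xi_j$. It yields
$$A_j\xi_j=(y_{j+1},z_{j+1},u')\qquad\text{with }|u'-u_{j+1}|\le\delta_j.\tag{5}$$
So $y_j>0$ and $z_j\ge\alpha z_{j+1}\ge\alpha^{T-j+1}$. A guard not involving $u$ compares two powers of $\alpha$, one of which is $z_j$, $\alpha$ or $1$. If it failed, it would fail by at least $(1-\alpha)\alpha^{T-j+1}>e_j$. This completes the induction.

Each $(y_j,z_j)$ thus encodes two nonnegative counters, starting from $(0,0)$. All counter tests are correct, and by (5) so are all counter updates. The spine is an accepting run on the bits that it reads.

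*The input.* Put $t_j=u_j/z_j$, so that $t_0=t(\pi)$. By (5), $t_{j+1}$ is within $\delta_j/z_{j+1}\le\alpha^{3+T-j}$ of $2t_j-d$ if step $j$ reads $d$, and of $t_j$ otherwise.

Let $j^*$ be the last read. Its guard gives
$$2t_{j^*}-d_k\le1+e_{j^*}/z_{j^*}\le1+\alpha^{4+T-j^*}.$$
When we solve backwards for $t_0$, each error is multiplied by a factor of at most 1. Hence
$$t_0\ \le\ 0.d_1\ldots d_k+2^{-k}+\sum_{j\le j^*}\alpha^{3+T-j}\ \le\ 0.d_1\ldots d_k+2^{-k}+2^{-(T-j^*)}.$$
Since $T-j^*\ge k$, the bound follows. ∎

## C Proofs of the Main Results

*Proof of Theorem 4.1.* **Necessity.** Apply Theorem 5.2(b) with $\Delta=1/k$ for $k\ge2$, choosing $\ell$ so that $E\le1/k$. This gives computable lower bounds converging to $V^-$ and computable upper bounds converging to $V^+$. Round them outwards to rationals within $1/k$, and take running maxima and minima.

**Sufficiency.** Let $l_k\uparrow v^-$ and $r_k\downarrow v^+$ be computable rational sequences. We may multiply the leader's rewards by a positive rational and add a rational at stage 0 without changing best responses. Rescaling $[l_1-1,r_1+1]$ to $[0,1]$, we may therefore assume that $0<v^-\le v^+<1$.

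Consider the following machine. In round $k=1,2,\ldots$ it reads $d_k$ and computes $D_k=0.d_1\ldots d_k$.

- If $D_k>r_k$, it rejects.
- If $D_k+2^{1-k}\le l_k$, it idles for at least $k$ instructions, clears its counters and accepts.
- Otherwise it starts the next round.

It never rejects a stream of value at most $v^+$, and it accepts every stream of value less than $v^-$. An infinite run reads an entire stream, whose value is at most $v^+$.

Let $N$ be its checked MDP, and define the leader's rewards in $M(N)$ as follows. She receives $-3/\alpha$ at stage 0 if the follower shirks. In the real display of *start*, she receives $20/(\alpha\gamma^3)$ times the unscaled display reward. She receives nothing else.

Under $(\mathrm{work},\pi)$ with $\pi$ a plan, that display is entered with discounted probability $\frac\gamma4\cdot\frac{\gamma^2}5$. Her return is therefore $u_0/\alpha=t(\pi)$. Under shirking, this discounted probability is at most three times as large, even with a challenge. Her return is then at most 0.

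By Theorems 3.1(b, c) and 3.2(b, c), every best response to any $\sigma$ is of one of three kinds:

1. It shirks, and the leader earns at most 0.
2. It works with $B(\pi)>0$, and the leader earns at most $D_k+2^{1-k}\le l_k\le v^-$ for some $k$.
3. It works with $B(\pi)=0$, and the leader earns at most $v^+$. In this case another best response shirks.

Hence $V^+\le v^+$ and $V^-\le v^-$.

Conversely, apply Theorems 3.2(a) and 3.1(a) to a stream of value $v^+$. They give a policy with a best response that pays the leader $v^+$. For any $t\in[0,v^-)$, they give a policy against which every best response pays her $t$. Hence $V^+=v^+$ and $V^-=v^-$.

The construction is effective in programs for the two sequences. The leader has two actions, and the follower has at most nine in any state. ∎

In the next two proofs, the leader earns 1 at stage 0 if the follower works, and nothing else.

*Proof of Theorem 4.2.* Given a program, build a machine that reads no input and simulates it. The machine accepts if the program outputs 1, rejects if it outputs 0, and otherwise runs forever.

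If it accepts, Theorems 3.2(a) and 3.1(a) give $V^-=V^+=1$. If it rejects, it has neither an accepting run nor an infinite run. By Theorems 3.1(b) and 3.2(b, c), no best response works, so $V^-=V^+=0$.

An algorithm as in the statement would give a decidable set containing every program that outputs 1 and no program that outputs 0. By the recursion theorem, some program outputs 0 if it belongs to this set and 1 otherwise. This is a contradiction. For the last claim, compare the returned rational with $1/2$. ∎

*Proof of Theorem 4.3.* There is an infinite decidable binary tree with no computable infinite path (Kleene 1952). Take a machine that keeps reading bits and rejects once they leave the tree. It never accepts, and it has an infinite run by König's lemma. So $V^+=1$.

Suppose $\sigma$ is computable and $(\mathrm{work},\pi)\in\mathrm{BR}(\sigma)$. By Theorems 3.1(b) and 3.2(b, c), $B(\pi)=0$ and the spine is an infinite run. By Theorem 3.1(c), $a_+(h)=\pi(h)$ at every control history $h$ on the spine.

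The number $a_+(h)$ is a finite signed sum of products of action probabilities, so it is computable uniformly in $h$. It equals $\pm1$, and an approximation within $1/2$ identifies the next instruction. That instruction determines the next control history. We can therefore compute the whole run, and with it an infinite path of the tree. This is a contradiction. ∎

## D Proofs for the Finite-Horizon Schemes

*Proof of Theorem 5.1.* The *common history* consists of the states and the disclosed actions. In all three variants, a deterministic follower policy can be written as a function of it. If the leader's actions are disclosed, her policy is a function of it too.

Suppose only the follower's actions are disclosed. Given a common history $h$, the leader's past action sequence has conditional probability proportional to
$$\prod_k\sigma(a_k\mid\text{her history at stage }k)\;p(s_{k+1}\mid s_k,a_k,b_k).$$
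This does not depend on the follower's policy, since $h$ lists every $b_k$. Let $\bar\sigma(\cdot\mid h)$ be the resulting conditional law of her next action, chosen arbitrarily if all the products vanish. By induction on the stage, $\sigma$ and $\bar\sigma$ induce the same joint law of the common history and the current actions, against every follower policy. All returns are preserved.

In every variant, we may therefore assume that $\sigma$ depends only on the common history. The follower then faces an MDP on common histories. Let $\omega(h)$ be its optimal value.

Let $\underline\omega(s)$ be the value of the zero-sum game with reward $r_F$, in which the leader minimises. Let $\overline\omega(s)$ be the value when both players maximise $r_F$. Both problems have stationary optimal policies (Shapley 1953). Hence $\omega(h)\in I(s)=[\underline\omega(s),\overline\omega(s)]$ whenever $h$ ends in $s$, and stationary leader policies attain both endpoints. The follower's optimal value is continuous on the convex set of stationary leader policies. So they attain every point of $I(s)$.

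Define an $\ell$-stage game as follows. The leader commits to $\ell$ decision rules. She also commits to a promise $\omega(h)\in I(s)$ for each common history $h$ of length $\ell$ ending in $s$. The follower receives $\gamma^\ell\omega(h)$ at the end, and the leader receives nothing further.

Every infinite-horizon policy induces such a commitment. By the preceding paragraph, every commitment is induced by some policy. The best responses to a commitment are exactly the $\ell$-stage prefixes of the best responses to a policy inducing it, and the leader's returns differ by at most $H\gamma^\ell$. So both values of the finite game are within $H\gamma^\ell$ of the original ones.

The endpoints of $I(s)$ are first-order definable over the reals through their Bellman equations. The values of the finite game are therefore definable too, and Tarski's procedure computes them. ∎

**Lemma D.1.** *Let $\Delta>0$ and $E=H\gamma^\ell(1+4/\Delta)$. Then $V^+(\lambda)\le V^-(\lambda+\Delta)$ for every $\lambda$. If $|\lambda|\le1$, then also*
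$$V^+(\lambda)\le V^-_\ell(\lambda+\Delta)+E,\qquad V^+_\ell(\lambda)\le V^-(\lambda+\Delta)+E.$$

*Proof.* Fix $\sigma$, in either the infinite or the truncated game. Suppose $\pi$ is within $\delta$ of optimal for $J_F+\lambda J_L$, and $\pi'$ is optimal for $J_F+(\lambda+\Delta)J_L$. Adding the two optimality inequalities gives
$$J_L(\sigma,\pi')\ge J_L(\sigma,\pi)-\delta/\Delta.$$
Taking $\delta=0$ proves the first claim.

For $|\lambda|\le1$, truncation changes $J_F+\lambda J_L$ by at most $2H\gamma^\ell$. A best response in either game is therefore within $4H\gamma^\ell$ of optimal in the other, where finite policies are extended arbitrarily. Truncation changes $J_L$ by at most $H\gamma^\ell$. The other two claims follow. ∎

*Proof of Theorem 5.2.* **(a)** For $\lambda<\lambda'$, Lemma D.1 gives $V^+(\lambda)\le V^-(\lambda')\le V^+(\lambda')$. This proves monotonicity.

Let $\lambda_k\downarrow\lambda$. Choose pairs $(\sigma_k,\pi_k)$, with $\pi_k$ a best response at $\lambda_k$, whose leader returns are within $1/k$ of $V^+(\lambda_k)$. A subsequence converges. By continuity, its limit is a best-response pair at $\lambda$. Hence $\lim V^+(\lambda_k)\le V^+(\lambda)$, and equality holds by monotonicity.

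Let $\lambda_k\uparrow\lambda$ and fix $\sigma$. Best responses to $\sigma$ at $\lambda_k$ have a subsequence converging to a best response at $\lambda$. So $\lim V^+(\lambda_k)$ is at least the worst return of $\sigma$ against best responses at $\lambda$. Taking the supremum over $\sigma$ gives $\lim V^+(\lambda_k)\ge V^-(\lambda)$. Lemma D.1 gives the reverse inequality. Finally, a monotone function has countably many jumps.

**(b)** Lemma D.1 gives
$$V^+\le V^+_\ell(\Delta)+E\le V^+(2\Delta)+2E$$
and
$$V^+(-2\Delta)-2E\le V^+_\ell(-\Delta)-E\le V^-.$$
Convergence follows from (a).

**(c)** Put $\Delta=\sqrt{c\gamma^\ell}\le1$. For $\lambda\in[0,c]$, Lemma D.1 and monotonicity give
$$|V^+_\ell(\lambda)-V^+(\lambda)|\le V^+(\lambda+\Delta)-V^+(\lambda-\Delta)+E.$$
The difference on the right has integral over $[0,c]$ equal to
$$\int_{c-\Delta}^{c+\Delta}V^+-\int_{-\Delta}^{\Delta}V^+\le4H\Delta.$$
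The expectation is therefore at most
$$\frac{4H\Delta}{c}+H\gamma^\ell+\frac{4H\gamma^\ell}{\Delta}\le9H\sqrt{\gamma^\ell/c}.\qquad∎$$
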